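\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\str}{\operatorname{str}}

\begin{document}

\title{Nonautonomous equilibria under small controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For dissipative systems in $\R^d$ driven by a minimal flow, we ask whether arbitrarily small additive controls always produce a continuous nonautonomous equilibrium. For $d=1$ they do, over every minimal flow. Over a one-dimensional minimal flow, they do so for all $d$ if and only if every finite covering group of the flow is hyperelementary. Over an almost periodic flow with two independent frequencies, there is a planar system for which no small control produces an almost periodic trajectory.
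\end{abstract}

\section{Introduction}

This paper studies the existence of equilibria for nonautonomous control systems
\begin{equation}
\dot x(t)=f(\omega\cdot t,x(t))+u(t),\qquad u(t)\in U_\rho:=\{u\in\R^d\mid |u|\le\rho\}.\label{sys}
\end{equation}
The excitation $\omega\cdot t=\sigma(t,\omega)$ comes from a minimal continuous flow on a compact metric space $\Omega$. The map $f:\Omega\times\R^d\to\R^d$ and its derivative in $x$ are continuous, the controls are measurable, and solutions are written as $\varphi(t,\omega,x,u)$. We always assume that $f$ is \emph{dissipative}: for some $R>0$,
\[
\langle f(\omega,x),x\rangle<0\quad\text{for all }\omega\in\Omega\text{ and }|x|\ge R.
\]

Colonius and Fabbri \cite{CF} introduced control sets and control flows over minimal driving systems, extending the almost periodic theory of Colonius and Wichtrey \cite{CW}. Their results on the interior of control sets and on topological mixing \cite[Theorems 30 and 31]{CF} start from a given continuous equilibrium $\alpha:\Omega\to\R^d$. For constant or periodic excitations, Brouwer's theorem provides one. For general excitations there may be none, but a control is available to help. Can an arbitrarily small control, depending only on the current excitation, always create an equilibrium?

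Two lines of earlier work bear on this question. The first concerns exact solutions. Opial \cite{Op} and Fink and Frederickson \cite{FF} gave scalar almost periodic equations with bounded, respectively ultimately bounded, solutions and without almost periodic solutions. Ochs and Oseledets \cite{OO} showed that topological fixed point theorems fail for random dynamical systems. Such statements leave open what a small control can achieve. The second line constructs almost invariant sections when the fiber maps are isometries. Bochi and Navas \cite{BN} treat nonpositively curved fibers and sublinear drift. Bochi \cite{Bo} treats compact fibers with finite fundamental group over minimal diffeomorphisms. Here we impose no metric condition on the fiber maps, and ask for which driving flows dissipativity alone suffices.

Our main result, Theorem \ref{main}, answers this when $\dim\Omega=1$. This class includes the hulls of uniformly recurrent switching signals with finitely many switching patterns. Small controls suffice for all $f$ in all dimensions $d$ if and only if each finite covering group of the flow is \emph{hyperelementary}, that is, has a cyclic normal subgroup of prime power index. The condition fails for Sturmian excitations, and it holds for certain flows with noncyclic covering groups. Theorem \ref{scalar} shows that for $d=1$ small controls suffice over every minimal flow. Theorem \ref{ap} settles the almost periodic case in every dimension. If $d\ge2$ and there are two independent frequencies, then for suitable $f$ and $\rho$ no trajectory of (\ref{sys}) is almost periodic.

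Section \ref{prelim} relates equilibria to approximate sections of return maps and introduces covering groups. Sections \ref{sec:scalar} and \ref{sec:ap} treat scalar systems and almost periodic excitations. For one-dimensional flows, Section \ref{sec:exist} proves existence by a trace argument, and Section \ref{sec:non} constructs the counterexamples.

Several ideas are borrowed. Lemma \ref{monoid} is a finite version of Almeida's association of a group with a minimal subshift \cite{Al}. The congruence at the end of Lemma \ref{trace} is classical in induction theory. The cell attachments in Section \ref{sec:non} follow the pattern of Oliver's construction of group actions without fixed points \cite{Ol}. The use of Thomason's theorem to obtain finite resolutions follows Balmer and Gallauer \cite{BG}.

\section{Preliminaries\label{prelim}}

We begin with the objects whose existence is in question.

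\begin{definition}
A controlled equilibrium of (\ref{sys}) is a continuous map $\alpha:\Omega\to\R^d$ for which there is a continuous $\bar u:\Omega\to U_\rho$ such that, for every $\omega$, the function $t\mapsto\alpha(\omega\cdot t)$ solves (\ref{sys}) with $u(t)=\bar u(\omega\cdot t)$.

The flow $\sigma$ has the controlled Brouwer property in dimension $d$ if (\ref{sys}) has a controlled equilibrium for every dissipative $f$ on $\Omega\times\R^d$ and every $\rho>0$.
\end{definition}

Thus $\alpha$ is a continuous $\tau$-equilibrium, in the sense of \cite[Definition 29]{CF}, for the drift $f+\bar u$. Together with its control, it is a continuous equilibrium of the control flow, viewed as a skew product over $\Omega$. If $\max|\bar u|<\rho$, the unused part of the control range gives local controllability along $\alpha$. Then \cite[Theorem 30]{CF} yields a control set $D$ with $\alpha(\omega)\in\operatorname{int}D_\omega$ for all $\omega$.

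Continuity of $\bar u$ is no real restriction.

\begin{lemma}\label{smooth}
Let $\alpha:\Omega\to\R^d$ be continuous. Suppose that for every $\omega$ the function $t\mapsto\alpha(\omega\cdot t)$ solves (\ref{sys}) for some control with values in $U_{\rho'}$. Then there is a controlled equilibrium for every $\rho>\rho'$.
\end{lemma}

\begin{proof}
Put $\alpha_\eta(\omega)=\eta^{-1}\int_0^\eta\alpha(\omega\cdot s)\,ds$. This is a controlled equilibrium with
\[
\bar u(\omega)=\eta^{-1}\bigl(\alpha(\omega\cdot\eta)-\alpha(\omega)\bigr)-f(\omega,\alpha_\eta(\omega)).
\]
Moreover $|\bar u(\omega)|\le\rho'+\max_{0\le s\le\eta}|f(\omega\cdot s,\alpha(\omega\cdot s))-f(\omega,\alpha_\eta(\omega))|$. The last term tends to $0$ uniformly as $\eta\to0$.
\end{proof}

\medskip
The flow is a \emph{suspension} if it has a compact global cross section $X\subset\Omega$ with continuous return time $r:X\to(0,\infty)$. The return map $\theta\xi=\xi\cdot r(\xi)$ is then a minimal homeomorphism. For a metric space $Z$ and a map $h:X\times Z\to Z$, an \emph{$\varepsilon$-section} of $h$ is a continuous $a:X\to Z$ with
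\[
\operatorname{dist}\bigl(a(\theta\xi),h(\xi,a(\xi))\bigr)<\varepsilon\quad\text{for all }\xi\in X.
\]
By dissipativity, $F(\xi,x):=\varphi(r(\xi),\xi,x,0)$ maps $X\times B$ into the ball $B=\{|x|\le R\}$. The next two lemmas pass between maps and control systems.

\begin{lemma}\label{interpolate}
If $F$ has an $\varepsilon$-section for every $\varepsilon>0$, then (\ref{sys}) has a controlled equilibrium for every $\rho>0$.
\end{lemma}

\begin{proof}
For an $\varepsilon$-section $a$ with $\varepsilon\le1$, and for $0\le t\le r(\xi)$, let
\[
\alpha(\xi\cdot t)=\varphi(t,\xi,a(\xi),0)+\frac{t}{r(\xi)}\bigl(a(\theta\xi)-F(\xi,a(\xi))\bigr).
\]
This map is continuous on $\Omega$. Along orbits it solves (\ref{sys}) with $|u|\le(L+1/\min r)\varepsilon$, where $L$ is a Lipschitz constant of $f$ on $\{|x|\le R+1\}$. Apply Lemma \ref{smooth}.
\end{proof}

\begin{lemma}\label{realize}
Let $\sigma$ be a suspension. Let $h:X\times\R^n\to\R^n$ be bounded and continuous, with continuous derivative in $x$, and let $\varepsilon>0$ and $d\ge2n$. There are a dissipative $f$ on $\Omega\times\R^d$ and $\rho>0$ with the following property. For every trajectory of (\ref{sys}) which is bounded on $\R$, the vector $x(t)$ of its first $n$ components satisfies
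\[
|x(t+r(\xi))-h(\xi,x(t))|<\varepsilon\quad\text{whenever }\xi=\omega\cdot t\in X.
\]
\end{lemma}

\begin{proof}
Choose continuous $\beta_1,\beta_2:\Omega\to[0,\infty)$ such that $s\mapsto\beta_i(\xi\cdot s)$ has integral $1$ over $[0,r(\xi)]$, with support in the interior of the first half of this interval for $i=1$ and of the second half for $i=2$. For $z=(x,y)\in\R^{2n}$, $k\ge1$ and $\delta>0$, consider
\begin{align*}
\dot x&=k\beta_2(\omega\cdot t)\,(y-x)-\delta|z|^2x+u_1,\\
\dot y&=k\beta_1(\omega\cdot t)\,(h(\xi,x)-y)-\delta|z|^2y+u_2,
\end{align*}
where $\xi$ is the most recent point of the orbit in $X$. In the remaining $d-2n$ coordinates take $\dot w=-w+u_3$. The drift has the required regularity. It is dissipative, since its inner product with $(z,w)$ is at most $\mathrm{const}\,(1+|z|^2)-\delta|z|^4-|w|^2$.

The number $C=\sup_{i,\omega}\int_{-\infty}^0\exp(-\int_s^0\beta_i(\omega\cdot s')\,ds')\,ds$ is finite. Let $\rho\le1$. For a bounded trajectory, variation of constants from time $-\infty$ gives first $|y|\le\sup|h|+C$ and then $|x|\le b:=\sup|h|+2C$. These bounds do not depend on $k,\delta,\rho$. Hence the last two terms in each equation have norm at most $4\delta b^3+\rho$ together. Put $\eta=(4\delta b^3+\rho)\max r$, and let $\varpi$ be a modulus of continuity in $x$ for $h$ on $X\times\{|x|\le b\}$.

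During the first half of a return starting at time $t$, the component $x$ moves by at most $\eta$. So $y$ ends within $2be^{-k}+\varpi(\eta)+\eta$ of $h(\xi,x(t))$. During the second half $y$ moves by at most $\eta$. So $x$ ends within $2be^{-k}+2\eta$ of the value of $y$ at half time. Take $k$ large and $\delta,\rho$ small.
\end{proof}

\begin{definition}
A finite group $G$ is a covering group of $\sigma$ if it acts freely by automorphisms of a minimal flow on a compact metric space $\widehat\Omega$, and the quotient flow on $\widehat\Omega/G$ is isomorphic to $\sigma$. A finite group is hyperelementary if it has a cyclic normal subgroup of index $\ell^k$ for some prime $\ell$ and some $k\ge0$.
\end{definition}

Cyclic groups, dihedral groups and groups of prime power order are hyperelementary. The groups $A_4$ and $(\Z/6\Z)^2$ are not.

A minimal flow with $\dim\Omega=1$ is a suspension with zero-dimensional $X$; cf.\ Aarts and Martens \cite{AM}. Every nonvoid clopen $X'\subset X$ is again such a cross section. Finite principal bundles over $X$ are trivial. Hence $G$ is a covering group if and only if
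\[
\theta_c:X\times G\to X\times G,\qquad\theta_c(\xi,g)=(\theta\xi,c(\xi)g),
\]
is minimal for some continuous $c:X\to G$.

For a locally constant map $c$ from $X$ to a monoid, write $c_n(\xi)=c(\theta^{n-1}\xi)\cdots c(\xi)$. The \emph{return products} of $X'$ are the elements $c_n(\xi)$, where $\xi\in X'$ and $n$ is its first return time to $X'$. If they lie in a finite group, $G(X')$ denotes the subgroup they generate. Note that $G(X'')\subset G(X')$ for $X''\subset X'$.

\begin{lemma}\label{criterion}
Let $X$ be zero-dimensional, $c:X\to G$ continuous, and $\xi_0\in X$.

(i) The map $\theta_c$ is minimal if and only if $G(X')=G$ for all clopen neighborhoods $X'$ of $\xi_0$.

(ii) Suppose that $\theta_c$ is minimal, $P$ is a finite $G$-set, and $\lambda:X\to P$ is continuous with $\lambda(\theta\xi)=c(\xi)\lambda(\xi)$. Then $G$ fixes a point of $P$.
\end{lemma}

\begin{proof}
(i) If $\theta_c$ is minimal, the forward orbit of $(\xi_0,1)$ meets each $X'\times\{g\}$, so $g\in G(X')$. Conversely, the right translates of a minimal set cover $X\times G$. So $X\times G$ is a finite union of disjoint minimal sets, which are clopen. The one containing $(\xi_0,1)$, say $Z$, contains $X'\times\{1\}$ for some $X'$. Each return product $g$ of $X'$ satisfies $Z\cap Zg\ne\emptyset$, hence $Zg=Z$. If $G(X')=G$, it follows that $Z=X\times G$.

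(ii) The continuous function $(\xi,g)\mapsto g^{-1}\lambda(\xi)$ is $\theta_c$-invariant, hence constant.
\end{proof}

\section{Scalar systems\label{sec:scalar}}

On the line, a maximum of trajectories is again a trajectory. This gives an existence result without conditions on the excitation.

\begin{theorem}\label{scalar}
Every minimal flow has the controlled Brouwer property in dimension $1$.
\end{theorem}

\begin{proof}
Redefine $f(\omega,x)$ as $f(\omega,\pm R)$ for $\pm x\ge R$. Then $f$ is bounded and has a global Lipschitz constant $L$. We may assume $\rho<\min_\omega|f(\omega,\pm R)|$. Trajectories which are bounded on $\R$ then stay in $[-R,R]$, where $f$ was not changed.

Step 1. Let $K\subset\Omega\times[-R,R]$ be a minimal set of the uncontrolled system. Let $k_-(\omega)$ and $k_+(\omega)$ be the minimum and maximum of its fiber. These functions are lower and upper semicontinuous, respectively, and solve the uncontrolled equation along orbits. The graph of $k_+$ is dense in $K$, so $k_-=k_+$ at a continuity point of $k_+$; this is well known, cf.\ Shen and Yi \cite{SY}. Thus $\{k_+-k_-<\delta\}$ is open and nonvoid for every $\delta>0$.

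Fix $\omega$ and let $\delta=\rho/(1+L)$. By minimality and Gronwall's inequality, there are $t_-<-1$ and $t_+>1$ with $(k_+-k_-)(\omega\cdot t)<\delta$ on $J=[t_-,t_-+1]\cup[t_+-1,t_+]$. Choose uncontrolled solutions $y_-(t)<k_-(\omega\cdot t)$ and $y_+(t)>k_+(\omega\cdot t)$ on $I=[t_-,t_+]$ with $y_+-y_-<\delta$ on $J$. Let $\mu$ be continuous, affine on the two intervals of $J$, equal to $0$ at $t_\pm$, and equal to $1$ on $I\setminus J$. Then $x=(1-\mu)y_-+\mu y_+$ solves (\ref{sys}) with a control $u$ satisfying $|u|\le(1+L)\delta=\rho$, and
\[
x(t_\pm)<k_-(\omega\cdot t_\pm),\qquad x(0)>k_+(\omega).
\]

Step 2. Keep $x(t_-)$ and $u$ fixed. By semicontinuity, these inequalities persist for all excitations $\omega'$ in a neighborhood $W$ of $\omega$. Let $\chi:\Omega\to[0,1]$ be continuous, equal to $0$ near $\omega$ and to $1$ outside $W$. Let $b(\omega',t)$, $t\in I$, be the solution for $\omega'$ and $u$ with value $x(t_-)-\Lambda\chi(\omega')$ at time $t_-$. Choose $\Lambda$ so large that $b(\omega',\cdot)<-R$ on $I$ whenever $\chi(\omega')=1$. The function $b$ is continuous. Since solutions increase with the initial value,
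\[
b(\omega',t_\pm)<k_-(\omega'\cdot t_\pm)\ \text{ for all }\omega'\in\Omega,\qquad b(\omega',0)>k_+(\omega')\ \text{ for }\omega'\text{ near }\omega.
\]

Step 3. By compactness, there are finitely many such functions $b_i$, with intervals $I_i$, for which the continuous function
\[
\alpha(\omega)=\max_i\max_{t\in I_i}b_i(\omega\cdot(-t),t)
\]
exceeds $k_+$ everywhere. The maximum is never attained at an end point of $I_i$. By compactness, it is attained only at distance at least some $\kappa>0$ from the end points.

Hence, for every $\omega$ and $s$, there is a trajectory $w$ of (\ref{sys}) on $[s-\kappa,s+\kappa]$ with $w(s')\le\alpha(\omega\cdot s')$ and equality at $s'=s$. These trajectories have a common Lipschitz constant, so $s\mapsto\alpha(\omega\cdot s)$ is Lipschitz. At a point of differentiability, compare its right and left difference quotients with those of $w$. This shows that its derivative differs from $f(\omega\cdot s,\alpha(\omega\cdot s))$ by at most $\rho$. As $\rho$ is arbitrarily small, Lemma \ref{smooth} finishes the proof.
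\end{proof}

\section{Almost periodic excitations\label{sec:ap}}

In this section $\sigma$ is equicontinuous. Then $\Omega$ is a compact connected abelian group, and $\sigma$ is translation by a dense one-parameter subgroup. The characters of $\Omega$ correspond to the frequencies of the flow, and $\dim\Omega$ is the maximal number of rationally independent frequencies. We write $\T=\R/2\pi\Z$.

\begin{lemma}\label{cosine}
Let $\gamma/2\pi$ be irrational and $\psi\in\R$. No almost periodic real sequence $(x_j)_{j\in\Z}$ satisfies
\[
|x_{j+1}-\cos(14x_j+\psi+j\gamma)|\le1/4\quad\text{for all }j.
\]
\end{lemma}

\begin{proof}
Suppose there is one. By Bohr's approximation theorem, there are a real trigonometric polynomial $q$ on some $\T^m$ and $\nu\in\T^m$ with $\nu_1=\gamma$ such that $|x_j-q(j\nu)|\le1/60$ for all $j$. Then
\[
|q(z+\nu)-\cos(14q(z)+\psi+z_1)|\le1/2
\]
for $z\in\Z\nu$, and hence for $z$ in the closure $A$ of $\Z\nu$. The first coordinate maps the closed subgroup $A$ onto $\T$. So the Lie algebra of $A$ contains a vector $n$ with $n_1=1$. The functions $q_j(s)=q(j\nu+sn)$, $s\in\R$, have a common bound and a common Lipschitz constant, and
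\[
|q_{j+1}(s)-\cos\Theta_j(s)|\le1/2,\qquad\Theta_j(s):=14q_j(s)+\psi+j\gamma+s.
\]

Call an interval \emph{steep} if the values of some $q_j$ at its end points differ by at least $1$. The infimum $\lambda$ of the lengths of steep intervals is positive. An interval is steep if some $\Theta_j$ takes consecutive multiples of $\pi$ at its end points. Since $\Theta_0(s)-s$ is bounded, it follows that $\lambda\le\pi$.

On a steep interval of length at most $4$, the corresponding $\Theta_j$ changes by at least $10>3\pi$. It therefore passes three consecutive multiples of $\pi$, and the interval contains two steep intervals with disjoint interiors. This gives $\lambda\le\lambda/2$, a contradiction.
\end{proof}

\begin{theorem}\label{ap}
An equicontinuous minimal flow has the controlled Brouwer property in dimension $d$ if and only if $d=1$ or $\dim\Omega\le1$. If $d\ge2$ and $\dim\Omega\ge2$, there are a dissipative $f$ and $\rho>0$ such that (\ref{sys}) has no almost periodic trajectory, for any excitation and any control with values in $U_\rho$.
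\end{theorem}

\begin{proof}
The case $d=1$ is Theorem \ref{scalar}. If $\dim\Omega\le1$, there are arbitrarily small closed subgroups $H$ such that $\Omega/H$ is a point or a circle. For small $H$, the average $f_H$ of $f$ over $H$ differs from $f$ by at most $\rho$ on $\Omega\times B$. It is dissipative with the same $R$, and it is autonomous or periodic. Brouwer's theorem gives an equilibrium $\alpha:\Omega\to\Omega/H\to B$ for $f_H$. Take $\bar u(\omega)=(f_H-f)(\omega,\alpha(\omega))$.

Now let $d\ge2$ and $\dim\Omega\ge2$. Two independent frequencies $\gamma_1,\gamma_2>0$ define a factor map onto a Kronecker flow on $\T^2$. This flow is a suspension, with constant return time, of the rotation of $\T$ by $\gamma=2\pi\gamma_1/\gamma_2$. Apply Lemma \ref{realize} with $n=1$, $h(\psi,x)=\cos(14x+\psi)$ and $\varepsilon=1/4$, and pull the system back to $\Omega$. An almost periodic trajectory is bounded. Its first component, sampled at the return times, would contradict Lemma \ref{cosine}. In particular, there is no controlled equilibrium, since it would be almost periodic along orbits.
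\end{proof}

\medskip
The conclusion covers every differential equation whose right hand side differs from $f(\omega\cdot t,x)$ by at most $\rho$. So the absence of almost periodic solutions can persist under all uniformly small perturbations in the plane, whereas by Theorem \ref{scalar} it cannot for dissipative scalar equations.

\section{Existence over one-dimensional flows\label{sec:exist}}

From now on $\dim\Omega=1$, and $X$ is a zero-dimensional cross section. We will replace the return maps by integer matrices and show that their supports contain a common loop. Two lemmas prepare this. We identify a relation on a finite set $V$ with the map it induces on the subsets of $V$.

\begin{lemma}\label{monoid}
Let $X$ be infinite, and let $m$ be a locally constant map from $X$ to the monoid of relations on $V$. There is a nonvoid clopen $X'\subset X$ whose return products generate a group $G$ under composition, and $G$ is a covering group of $\sigma$.
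\end{lemma}

\begin{proof}
Call the number of subsets in the image of a relation its rank. The rank of a product is at most the rank of each factor. Let $k$ be the least rank of any $m_n(\xi)$, $n\ge1$. By minimality there is $N$ such that $m_n(\xi)$ has rank $k$ for all $\xi$ and all $n\ge N$.

Fix $\xi$ and color each pair of integers $i<j$ by $m_{(j-i)N}(\theta^{iN}\xi)$. Ramsey's theorem gives a monochromatic triple. Thus there are $\xi_0\in X$ and $n_1,n_2\ge N$ with
\[
m_{n_1}(\theta^{-n_1}\xi_0)=m_{n_2}(\xi_0)=e=e^2.
\]
Let $X'$ be a small clopen neighborhood of $\xi_0$. These identities then hold at all its points. Since $\theta$ has no periodic points, we may also assume that all return times exceed $n_1+n_2$. Each return product $g$ of $X'$ therefore satisfies $g=ege$ and has the same rank as $e$. Any relation with these two properties permutes the image of $e$ and is determined by this permutation. So these relations form a finite group with unit $e$.

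Among such neighborhoods choose $X'$ with $G:=G(X')$ as small as possible. Then $G(X'')=G$ for all clopen $X''$ with $\xi_0\in X''\subset X'$. Apply Lemma \ref{criterion}(i) to the first return map of $X'$.
\end{proof}

\medskip
For a linear map $T$ which preserves a decomposition $W=W^0\oplus W^1$, write $\str T=\operatorname{tr}(T|W^0)-\operatorname{tr}(T|W^1)$.

\begin{lemma}\label{trace}
Let a hyperelementary group $G$ act on a finite set $P$, and let $W=\bigoplus_{p\in P}(W_p^0\oplus W_p^1)$ be a finite dimensional vector space over $\Q$. Let $\Sigma_g$, $g\in G$, be nonvoid sets of endomorphisms of $W$ such that $\Sigma_h\Sigma_g\subset\Sigma_{hg}$ and
\[
TW_p^i\subset W_{gp}^i,\qquad\str T=1\qquad\text{for all }T\in\Sigma_g.
\]
Then $G$ fixes a point of $P$.
\end{lemma}

\begin{proof}
Step 1. Let $\mathcal A_g$ be the linear span of $\Sigma_g$, and let $e$ be the unit of $G$. The value of $\str$ on a linear combination of elements of $\Sigma_g$ is the sum of the coefficients. Hence
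\[
\str(T'T)=\str T'\cdot\str T\quad\text{for }T'\in\mathcal A_h,\ T\in\mathcal A_g.
\]
For $T\in\mathcal A_e$ let $E_T$ be the projection onto $\bigcap_n\operatorname{im}T^n$ along $\bigcup_n\ker T^n$. It is a polynomial in $T$ without constant term, and $T^nE_T=T^n$ for large $n$. So $\str E_T$ is $0$ if $\str T=0$, and is $1$ otherwise.

We can therefore choose an idempotent $E\in\mathcal A_e$ with $\str E=1$ and of least rank. If $T\in E\mathcal A_eE$ and $\str T=0$, then $E-E_T$ is another idempotent with $\str(E-E_T)=1$. Thus $E_T=0$, and $T$ is nilpotent. Consequently, each $T\in E\mathcal A_eE$ with $\str T=1$ is unipotent on $EW$ and has an inverse of the same kind.

Step 2. It follows that
\[
\Gamma=\{(g,T)\mid g\in G,\ T\in E\mathcal A_gE,\ \str T=1\}
\]
is a group with unit $(e,E)$. Indeed, it is a monoid which maps onto $G$, and the elements over $e$ are invertible. The group $\Gamma$ acts on $EW$, the element $(g,T)$ maps $EW_p^i$ onto $EW_{gp}^i$, and the kernel $N$ of $\Gamma\to G$ acts unipotently.

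Let $G_p$ be the stabilizer of $p$. Its preimage in $\Gamma$ acts on $EW_p^0$ and $EW_p^1$. By Kolchin's theorem, $N$ has a nonzero fixed vector in each composition factor. Being normal, it acts trivially on each factor. Therefore
\[
\chi_p(g):=\str(T|EW_p^0\oplus EW_p^1),\qquad(g,T)\in\Gamma,\ g\in G_p,
\]
does not depend on $T$, and is a difference of characters of rational representations of $G_p$. In particular, it is integer valued and takes equal values on generators of the same cyclic subgroup. Conjugation in $\Gamma$ gives $\chi_{gp}(h)=\chi_p(g^{-1}hg)$.

Step 3. Let $C=\langle z\rangle$ be normal in $G$, of index a power of the prime $\ell$. The set $P^C$ of fixed points of $C$ is $G$-invariant. For $(z,T)\in\Gamma$,
\[
1=\str T=\sum_{p\in P^C}\chi_p(z).
\]
Since $g^{-1}zg$ generates $C$, the summands are constant on $G$-orbits. Every orbit in $P^C$ has a power of $\ell$ as its size. Reducing modulo $\ell$, we find an orbit of size one.
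\end{proof}

\begin{theorem}\label{exist}
If $\dim\Omega=1$ and all covering groups of $\sigma$ are hyperelementary, then $\sigma$ has the controlled Brouwer property in every dimension.
\end{theorem}

\begin{proof}
If $X$ is finite, the flow is periodic and Brouwer's theorem applies. Let $X$ be infinite and $\varepsilon>0$. By Lemma \ref{interpolate}, it suffices to find a $3\varepsilon$-section of $F$.

Step 1. Triangulate $B$ so finely that every simplex, and its image under every $F(\xi,\cdot)$, has diameter less than $\varepsilon$. Let $V$ be the set of simplices of all dimensions. Orient each $v\in V$ and choose a point $x_v\in v$.

Partition $X$ into finitely many clopen sets, each containing a point $\xi'$ such that $|F(\xi,\cdot)-F(\xi',\cdot)|<\varepsilon$ for all $\xi$ in that set. Choose a simplicial approximation of $F(\xi',\cdot)$, defined on an iterated barycentric subdivision. Let $A(\xi)$ be the matrix of the chain map obtained by first subdividing and then applying this approximation. Then $A:X\to\Z^{V\times V}$ is locally constant, and
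\begin{equation}
A(\xi)_{wv}\ne0\quad\text{implies}\quad|x_w-F(\xi,x_v)|<3\varepsilon.\label{close}
\end{equation}
Indeed, $x_w$ is then the image of a point of $v$ under the simplicial approximation, which differs from $F(\xi',\cdot)$ by less than $\varepsilon$.

Grade $\Q^V$ by the parity of the dimension. Every product of values of $A$, in any order, is an augmentation preserving chain map of the ball. By the Hopf trace formula, every such product has $\str=1$.

Step 2. Let $m(\xi)$ be the relation sending $v$ to all $w$ with $A(\xi)_{wv}\ne0$. Take $X'$ and $G$, with unit $e$, from Lemma \ref{monoid}. By assumption $G$ is hyperelementary.

For $g\in G$ write $v\to_gw$ if $w\in g(\{v\})$. Write $v\Rightarrow_gw$ if in addition $w\to_{g^{-1}}v$. Then $\Rightarrow_e$ is an equivalence relation on $V_e=\{v\mid v\to_ev\}$. Let $P$ be the set of its classes. Since $e=g^{-1}g$, each $v\in V_e$ has some $w$ with $v\Rightarrow_gw$, and $w\in V_e$. Moreover, $v\Rightarrow_gw\Rightarrow_hw'$ implies $v\Rightarrow_{hg}w'$, and $v\Rightarrow_gw$ implies $w\Rightarrow_{g^{-1}}v$. Hence $G$ acts on $P$ by
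\[
g[v]=[w]\quad\text{if and only if}\quad v\Rightarrow_gw.
\]
We note two further properties.

(a) If $v\to_gv$, then $v\Rightarrow_gv$. This holds because $g^{-1}$ is a positive power of $g$.

(b) If $v\to_gw\to_hw'$ and $v\Rightarrow_{hg}w'$, then $v\Rightarrow_gw\Rightarrow_hw'$. This follows by composing with $w'\to_{(hg)^{-1}}v$.

Step 3. Consider the pairs $(A_n(\xi),m_n(\xi))$, where $\xi\in X'$ and $n$ is its first return time, and all nonempty products of these pairs. Such a product $(D,g)$ satisfies $\str D=1$, and $D_{wv}\ne0$ implies $v\to_gw$. Every $g\in G$ occurs.

Define a matrix $\overline D$ on $\Q^{V_e}$ by keeping the entries $D_{wv}$ with $v\Rightarrow_gw$ and replacing all others by $0$. By (a), no nonzero diagonal entry of $D$ is lost, so $\str\overline D=1$. By (b), $\overline{D'D}=\overline{D'}\,\overline D$. Let $\Sigma_g$ consist of the matrices $\overline D$ arising from products $(D,g)$. Let $W_p^i$ be spanned by the simplices in the class $p$ with dimension congruent to $i$ modulo $2$. Lemma \ref{trace} gives a class fixed by $G$. Any $v$ in this class satisfies $v\to_gv$ for all $g\in G$.

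Step 4. For $\xi\in X'$ with first return time $n$, we have $v\to_{m_n(\xi)}v$. So there are simplices $v=v_0,v_1,\dots,v_n=v$ with $A(\theta^j\xi)_{v_{j+1}v_j}\ne0$. Choose them to depend only on the word $(A(\xi),\dots,A(\theta^{n-1}\xi))$, and set $a(\theta^j\xi)=x_{v_j}$ for $0\le j<n$. This defines a locally constant map on $X$. By (\ref{close}), it is a $3\varepsilon$-section.
\end{proof}

\begin{remark}
Without any assumption on the covering groups, the proof gives a controlled equilibrium over a finite minimal covering of $\Omega$, depending on $f$ and $\rho$. Indeed, $V_e\neq\emptyset$ by Step 3, since $\str\overline D=1$. In the covering with cross section $X'\times G$, all return products of $X'\times\{e\}$ equal $e$. So Step 4 applies there with any $v\in V_e$.
\end{remark}

\section{Systems without controlled equilibria\label{sec:non}}

We now show that any covering group $G$ which is not hyperelementary leads to a counterexample. The construction passes from modules to cell complexes, and from there to control systems.

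A \emph{lattice} is a $\Z G$-module which is free of finite rank over $\Z$. We call it \emph{properly induced} if it has the form $M=\bigoplus_{p\in P}M_p$ with $gM_p=M_{gp}$, where $P$ is a finite $G$-set without fixed points. For $G\neq1$ this class contains the free lattices. It is closed under direct sums and under tensor products over $\Z$ with arbitrary lattices. We use two published results.

\begin{itemize}
\item Swan \cite[Corollary 4.2]{Sw}: the Grothendieck group of lattices, with respect to short exact sequences, is generated by lattices induced from hyperelementary subgroups.
\item Thomason \cite[Theorem 2.1]{Th}: let $\mathcal D$ be a strictly full triangulated subcategory of an essentially small triangulated category $\mathcal S$. Suppose that every object of $\mathcal S$ is a direct summand of an object of $\mathcal D$. Then an object lies in $\mathcal D$ if and only if its class lies in the image of $K_0(\mathcal D)\to K_0(\mathcal S)$.
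\end{itemize}

\begin{lemma}\label{resolution}
If $G$ is not hyperelementary, every lattice $L$ has a finite resolution by properly induced lattices.
\end{lemma}

\begin{proof}
By Swan's theorem there are properly induced $M^\pm$ with $[\Z]=[M^+]-[M^-]$. Tensoring with $L$ gives
\begin{equation}
[L]=[M^+\otimes L]-[M^-\otimes L].\label{swan}
\end{equation}

First let $L$ be projective. Tensoring with $L$ turns exact sequences of lattices into split sequences of projective modules. So (\ref{swan}) holds in $K_0(\Z G)$, and
\[
L\oplus(M^-\otimes L)\oplus\Z G^k\cong(M^+\otimes L)\oplus\Z G^k
\]
for some $k$. This gives a resolution of length one.

For general $L$, let $\mathcal S$ be the category of lattices modulo maps which factor through a projective lattice. Lattices form a Frobenius category, so $\mathcal S$ is triangulated and short exact sequences give triangles; cf.\ Happel \cite[Chapter I]{Ha}. The two shifts are given by tensoring with the augmentation ideal and with its dual. Thus they preserve properly induced lattices.

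Let $\mathcal D_0$ consist of the projective lattices, which are the zero objects. Let $\mathcal D_n$ consist of all $L$ admitting a triangle
\[
M\to L\to L'\to M[1],\qquad M\text{ properly induced},\quad L'\in\mathcal D_{n-1}.
\]
Each $\mathcal D_n$ is closed under shifts and isomorphisms. By the octahedral axiom, $\mathcal D=\bigcup_n\mathcal D_n$ is a triangulated subcategory.

The Sylow subgroups $G_\ell$ are proper, and their indices have greatest common divisor $1$. So $\Z$ is a summand of $\bigoplus_\ell\Z[G/G_\ell]$. After tensoring, every lattice is a summand of a properly induced one. By (\ref{swan}) and Thomason's theorem, $\mathcal D=\mathcal S$.

We conclude by induction on $n$. For $L\in\mathcal D_n$, represent $M\to L$ by a module map and make it surjective by adding a free summand to $M$. Its kernel is a lattice isomorphic in $\mathcal S$ to $L'[-1]\in\mathcal D_{n-1}$, and hence has a resolution of the required kind.
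\end{proof}

\medskip
For a CW complex $Y$, let $Y_j$ denote the $j$-skeleton, with $Y_{-1}=\emptyset$.

\begin{lemma}\label{complex}
If $G$ is not hyperelementary, there are a finite contractible CW complex $Y$ and cellular maps $F_g:Y\to Y$, $g\in G$, with the following property. The cells carry labels in a finite $G$-set without fixed points, and $F_g$ maps each $j$-cell with label $p$ into the union of $Y_{j-1}$ and the $j$-cells with label $gp$.
\end{lemma}

\begin{proof}
Let $Y_2$ be the universal cover of a finite presentation complex of $G$. Let the $F_g$ be the deck transformations, and label every cell by itself. Lemma \ref{resolution} gives an exact sequence
\[
0\to M_n\to\dots\to M_3\to H_2(Y_2)\to0
\]
with properly induced $M_j$. Put $L_2=H_2(Y_2)$, and let $L_{j+1}$ be the kernel of the surjection $\partial:M_{j+1}\to L_j$. Then $L_n=0$.

Suppose that $Y_j$ has been constructed, that it is $(j-1)$-connected with $\pi_j(Y_j)=H_j(Y_j)=L_j$, and that $F_g$ acts on $L_j$ as $g$. Choose a basis in each summand $(M_{j+1})_p$. For each basis element $b$ of this summand, attach a $(j+1)$-cell with label $p$ along a map representing $\partial b$. The resulting complex $Y_{j+1}$ is $j$-connected, and $H_{j+1}(Y_{j+1})=L_{j+1}$.

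Let $Y^{(p)}$ be the union of $Y_j$ and the new cells with label $p$. The relative Hurewicz theorem gives $\pi_{j+1}(Y^{(p)},Y_j)=(M_{j+1})_p$. For $b$ as above, the class $gb\in\pi_{j+1}(Y^{(gp)},Y_j)$ has boundary $g\partial b=(F_g)_*\partial b$. By homotopy extension, it has a representative whose boundary values are $F_g$ composed with the attaching map of $b$. Use this representative to extend $F_g$ over the cell $b$. The extension respects labels. It acts as $g$ on $H_{j+1}(Y_{j+1},Y_j)=M_{j+1}$, and hence on $L_{j+1}$.

Finally, $Y=Y_n$ is simply connected and acyclic, so it is contractible.
\end{proof}

\medskip
The maps $F_g$ need not form a group action, and only their effect on the labels will matter. We next make every skeleton attracting, so that small errors cannot carry a section from one label to another.

\begin{lemma}\label{nosection}
Let $Y$ and $F_g$ be as in Lemma \ref{complex}, and let $c:X\to G$ be continuous with $\theta_c$ minimal. There are continuous maps $\widetilde F_g:Y\to Y$ and $\varepsilon>0$ such that $(\xi,y)\mapsto\widetilde F_{c(\xi)}(y)$ has no $\varepsilon$-section.
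\end{lemma}

\begin{proof}
We construct such maps on $Y_j$ by induction, keeping them homotopic in $Y_j$ to $F_g|Y_j$. On $Y_0$ take $\widetilde F_g=F_g$. For small $\varepsilon$, the labels of an $\varepsilon$-section would contradict Lemma \ref{criterion}(ii).

Let $H^g_t$, $0\le t\le1$, be a homotopy in $Y_j$ from $F_g$ to $\widetilde F_g$. On a $(j+1)$-cell with characteristic map $\Phi$, defined on the unit ball, put
\[
\widetilde F_g(\Phi(z))=
\begin{cases}
F_g(\Phi(3z)),&|z|\le1/3,\\
H^g_{3|z|-1}(\Phi(z/|z|)),&1/3\le|z|\le2/3,\\
\widetilde F_g(\Phi(z/|z|)),&2/3\le|z|\le1.
\end{cases}
\]
This extension respects labels. It is homotopic to $F_g$ on $Y_{j+1}$, as one sees by shrinking the two annuli while running $H^g$ backwards. Let $N$ be the union of $Y_j$ and the collars $\{|z|\ge2/3\}$. It is a closed neighborhood of $Y_j$ in $Y_{j+1}$, with a radial retraction $\pi:N\to Y_j$, and $\widetilde F_g=\widetilde F_g\circ\pi$ on $N$.

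Let $a$ be an $\varepsilon$-section in $Y_{j+1}$. If $a(\xi)\in N$, then $a(\theta\xi)$ is within $\varepsilon$ of $Y_j$, and so lies in $N$ for small $\varepsilon$. Thus the closed set $a^{-1}(N)$ is forward invariant. By minimality it is either $X$ or empty.

In the first case, $a(\theta\xi)$ is within $\varepsilon$ of $\widetilde F_{c(\xi)}(\pi a(\xi))\in Y_j$. By uniform continuity of $\pi$, the map $\pi\circ a$ is an $\varepsilon'$-section in $Y_j$, where $\varepsilon'\to0$ as $\varepsilon\to0$. This contradicts the induction hypothesis.

In the second case, $a(\xi)$ lies in the inner part $\{|z|<2/3\}$ of a $(j+1)$-cell, whose label $\lambda(\xi)$ is locally constant in $\xi$. The inner part of each such cell has positive distance from the complement of the open cell. Since $\widetilde F_g$ respects labels, $\lambda(\theta\xi)=c(\xi)\lambda(\xi)$ for small $\varepsilon$. This contradicts Lemma \ref{criterion}(ii).
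\end{proof}

\medskip
We arrive at the characterization announced in the introduction.

\begin{theorem}\label{main}
For a minimal flow $\sigma$ on a compact metric space with $\dim\Omega=1$, the following are equivalent.

(i) The flow has the controlled Brouwer property in every dimension.

(ii) Every covering group of the flow is hyperelementary.

If (ii) fails, then for every sufficiently large $d$ there are a dissipative $f$ and $\rho>0$ for which (\ref{sys}) has no controlled equilibrium.
\end{theorem}

\begin{proof}
Theorem \ref{exist} shows that (ii) implies (i). Let $G$ be a covering group which is not hyperelementary, and choose $c:X\to G$ with $\theta_c$ minimal. Take $Y$ and $\widetilde F_g$ from Lemmas \ref{complex} and \ref{nosection}.

A finite CW complex is a Euclidean neighborhood retract; cf.\ Hatcher \cite[Corollary A.10]{Hat}. Being contractible, $Y$ is an absolute retract. So we may assume that $Y\subset\R^n$ and that there is a retraction $\pi:\R^n\to Y$. Given $\varepsilon>0$, choose smooth maps $h_g:\R^n\to\R^n$ with $|h_g-\widetilde F_g\circ\pi|<\varepsilon$ everywhere. Apply Lemma \ref{realize} to the bounded map $h(\xi,x)=h_{c(\xi)}(x)$, this $\varepsilon$, and any $d\ge2n$.

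Suppose that the resulting system has a controlled equilibrium. Its first $n$ components, restricted to $X$, form a continuous map $a$ with
\[
|a(\theta\xi)-\widetilde F_{c(\xi)}(\pi a(\xi))|<2\varepsilon.
\]
The retraction $\pi$ is uniformly continuous near $Y$. Hence $\pi\circ a$ is an $\varepsilon'$-section in $Y$, where $\varepsilon'\to0$ as $\varepsilon\to0$. For small $\varepsilon$ this contradicts Lemma \ref{nosection}.
\end{proof}

\medskip
Both alternatives occur among symbolic excitations.

\begin{example}
Let $\sigma$ be the suspension, with constant return time, of a Sturmian shift, for instance the Fibonacci shift. There is a factor map $\pi:\Omega\to\T^2$ onto a Kronecker flow, and some fiber of $\pi$ is a single point $\omega_0$. On
\[
\widehat\Omega=\{(\omega,\psi)\in\Omega\times\T^2\mid\pi(\omega)=6\psi\}
\]
let $\psi$ follow the Kronecker flow with the frequencies divided by $6$. The group $G=(\Z/6\Z)^2$ acts freely by translating $\psi$, with quotient $\Omega$. A minimal subset projects onto the second factor $\T^2$, so it contains all $36$ points over $\omega_0$. It is therefore $G$-invariant and equals $\widehat\Omega$.

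Thus $G$ is a covering group. Its quotient by any cyclic subgroup has order divisible by $6$, so it is not hyperelementary. Consequently, Sturmian flows fail the controlled Brouwer property in all large dimensions.
\end{example}

\begin{example}
Fix a prime $\ell$. Let $Q_n$ be the quotient of the free group on $a,b$ by the intersection of the kernels of all homomorphisms to groups of order at most $n+\ell^2$. It is finite, and a Sylow $\ell$-subgroup $S_n$ maps onto the quotient $(\Z/\ell\Z)^2$. Choose positive words $A_n,B_n$ which represent elements of $S_n$ and have the same images in $(\Z/\ell\Z)^2$ as $a,b$, respectively. After multiplying on both sides by $(ab)^{|Q_n|}$, both words begin with $a$ and end with $b$.

The substitutions $a\mapsto A_n$, $b\mapsto B_n$ define a minimal Bratteli--Vershik system $(X,\theta)$; cf.\ Herman, Putnam, and Skau \cite{HPS}. It has partitions into two towers which generate the topology and whose bases $X_n$ shrink to a point. The towers of level $n+1$ traverse those of level $n$ in the orders $A_n$ and $B_n$.

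Any continuous $c:X\to G$ is constant on the floors of level $n$ for large $n$. If also $n\ge|G|$, the return products of $X_{n+1}$ lie in a homomorphic image of $S_n$. By Lemma \ref{criterion}(i), every covering group of a suspension of $(X,\theta)$ is an $\ell$-group. So the controlled Brouwer property holds in every dimension.

The noncyclic group $(\Z/\ell\Z)^2$ does occur. If the two towers of level one have return products $(1,0)$ and $(0,1)$, then so do the towers of every level, and Lemma \ref{criterion}(i) applies.
\end{example}

\begin{remark}
The condition in Theorem \ref{main} is stricter than the one for group actions. By Oliver \cite{Ol}, every smooth action of $A_4$ on a disk has a fixed point. Yet $A_4$, as a covering group, already destroys the controlled Brouwer property.

Two questions remain open. We have not determined the least $d$ for a counterexample in Theorem \ref{main}; by Theorem \ref{scalar} it is at least $2$. For $d\ge2$, we have not classified the flows with $\dim\Omega\ge2$ which are not equicontinuous.
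\end{remark}

\end{document}
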